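# A SQUARE-ROOT THRESHOLD FOR THE SPEED OF SIMULTANEOUS BLIND EXTRACTION WITH EXACT CUMULANTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask whether adapting $P$ outputs together can shorten blind extraction from a whitened mixture of $N$ sources. We consider all algorithms that receive, at each iteration, the exact cross-cumulant matrices used by the extended Amari algorithm. For large $N$, the answer changes at $P\approx\sqrt N$. Let $P\le N^{1/2-\varepsilon}$, let the sources be identically distributed and the orthogonal mixing matrix uniformly random, and let the cumulants have order at most $R$. Then, with high probability, $\log_{R-1}\log N-O_\varepsilon(1)$ iterations leave every output almost uncorrelated with every source. Independent one-unit iterations match this bound up to an additive constant. If $P\ge N^{1/2+\varepsilon}$ and the sources have nonzero cumulants of a common order, a number of iterations independent of $N$ extracts $P$ sources exactly, provided that the computation between iterations is unrestricted. The lower bound follows from a theorem on adaptively chosen, noiseless polynomial statistics of a Gaussian sample.

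## 1. INTRODUCTION

Blind Source Extraction (BSE) seeks a few of the independent sources present in a large linear mixture. Deflation methods find them one at a time [2]. Cruces, Cichocki and Amari [1] gave contrast functions for extracting any number $P$ of the $N$ sources at once. They derived a cumulant-based form of Amari's algorithm, and used its local stability conditions to propose step-sizes for fast convergence. This raises a question about the simultaneous approach itself. Each iteration measures the cumulant gradients of $P$ outputs. Could a better update rule combine these measurements and reach the sources in fewer iterations than $P$ unrelated one-unit algorithms?

Upper bounds for one output are classical. The fixed-point iteration converges superlinearly [3, 4], and its behaviour from a random start has also been studied [5]. Related lower bounds concern matrix eigenvectors [6], first-order methods with a fixed number of iterations and vectors [7], the power iteration on overcomplete tensors [8], and signals hidden in noise [9, 10]. To our knowledge, none applies to exact cumulants with a number of outputs that grows as a power of $N$.

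In this paper we show that, with exact cumulants, the answer has a threshold at exponent $1/2$.

* If $P\le N^{1/2-\varepsilon}$, cooperation between the outputs saves at most a constant number of iterations on a random mixture of identically distributed sources, at any fixed accuracy (Theorem 1 and Proposition 1).
* If $P\ge N^{1/2+\varepsilon}$ and the cumulants of some fixed order are all nonzero, a constant number of iterations gives exact extraction (Theorem 3). This result counts iterations only; we do not claim that the computation between them is efficient.

The lower bound is delicate for two reasons. First, the span of $N^{\varepsilon}$ random outputs already contains starting points that converge to high accuracy in a constant number of iterations. We must show that the algorithm cannot recognize them. Second, the measurements are exact real numbers, so their information content cannot be bounded by counting bits. Adaptive data analysis usually protects a sample by adding noise to the answers [11]. Here each source is hidden only by the other sources, an idea related to noiseless privacy [12].

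Section 2 defines the algorithms under study. Section 3 derives the lower bound from a theorem on Gaussian samples, which is proved in Section 4. Section 5 gives the construction above the threshold. Section 6 shows how the threshold moves when joint cumulants of the outputs are available, and Section 7 concludes.

## 2. SIGNAL MODEL AND NOTATION

The observations are $X=AS$, where $A$ is an unknown orthogonal matrix with columns $a_1,\dots,a_N$. The sources $S_j$ are independent, with zero mean, unit variance and cumulants $c_{r,j}$. For $u\in\mathbb R^N$, the cross-cumulant vector of order $r$ between the output $u\cdot X$ and the observations is

$$T_r(u)=\sum_{j=1}^N c_{r,j}\,(u\cdot a_j)^{r-1}a_j. \tag{1}$$

An *algorithm of width $P$ and order $R$* chooses vectors $u_1,\dots,u_P$ at each iteration and receives $T_r(u_i)$ for all $i\le P$ and $3\le r\le R$. After $t$ iterations it returns a $P\times N$ matrix $U$ with unit rows. All its choices are arbitrary Borel functions of the earlier answers and of a random seed. The global transfer matrix is $G=UA$, and the *interference* at output $i$ is $1-\max_jG_{ij}^2$.

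The extended Amari algorithm [1, eq. (22)] uses only the vectors $T_r(u_i)$ and the numbers $u_l\cdot T_r(u_i)$. It therefore belongs to this class for every choice of weights, exponents and step-sizes. So do its variants with momentum, restarts or re-orthogonalization. We do not impose semi-orthogonality in the lower bound, but the construction of Section 5 will respect it.

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|$ for the operator norm. The standard Gaussian measure in any dimension is $\gamma$, and $\|q\|_n$ is the $L^n(\gamma)$ norm of $|q|$. The letter $C$ denotes absolute constants that may change from line to line.

## 3. A LOWER BOUND BELOW THE THRESHOLD

We take $c_{r,j}=\kappa_r(\nu_j)$, where the $\nu_j$ are independent standard Gaussian variables and the $\kappa_r$ are polynomials of degree at most two. Constant polynomials cover all identically distributed sources. For $R=4$, the choice $\kappa_3=0$, $\kappa_4(\nu)=\nu^2-1$ gives kurtoses of distinct moduli, as in the ordering hypothesis of [1, Theorem 1].

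**Theorem 1** *For every $0<\varepsilon<1/2$ there is $c'>0$ such that the following holds for $N\ge N_0(\varepsilon)$. Let the cumulants be as above, and let $A$ be independent of them and uniform on the orthogonal group. If*

$$P\le N^{1/2-\varepsilon}\qquad\text{and}\qquad (R-1)^t\le c'\log N,$$

*then every algorithm of width $P$ and order $R$ that runs for $t$ iterations satisfies*

$$\Pr\Big(\max_{i,j}G_{ij}^2\le N^{-1+\varepsilon}\Big)\ge1-\frac1N .$$

Since $\max_jG_{ij}^2\ge1/N$ always holds, these outputs are close to the worst possible.

The proof uses the following game. Independent standard Gaussian points $z_1,\dots,z_N\in\mathbb R^k$, with $k\le N$, are hidden from a randomized analyst. In each round $s=1,\dots,L$, the analyst chooses polynomials $p$ on $\mathbb R^k$ and is told the exact sums $\sum_jp(z_j)$. In round $L+1$ it names one final polynomial. Put $\ell_s=L+2-s$.

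**Theorem 2** *For every $0<\varepsilon<1$ there is $0<c\le1$ such that the following holds for $N\ge N_0(\varepsilon)$. Suppose that at most $N^{1-\varepsilon}$ sums are requested in total. Suppose also that the polynomials of round $s\le L+1$ have degree at most*

$$d_s=c\,2^{-\ell_s/2}\log N,$$

*where $d_1\ge1$. Then, with probability at least $1-N^{-2}$, the final polynomial satisfies*

$$\max_jp(z_j)^2\le N^{-1+\varepsilon}\sum_jp(z_j)^2. \tag{2}$$

*Proof of Theorem 1:* We let an analyst simulate the algorithm. The matrix $A$ is revealed gradually, a standard device for Haar matrices (see [13]).

Take $k=P(t+1)+1$. One coordinate of $z_j$ serves as $\nu_j$, and each vector that the algorithm submits or returns is assigned a coordinate of its own. Write $p(z)=(p(z_j))_{j\le N}$.

The analyst keeps known orthonormal vectors $v_1,\dots,v_n$, together with polynomials $p_1,\dots,p_n$ whose value vectors $p_l(z)$ are orthonormal. These represent the relations $A^Tv_l=p_l(z)$. The lists start empty and grow by two rules.

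1. Suppose the algorithm submits or returns $u$. If $u\notin\operatorname{span}(v_l)$, append its normalized Gram–Schmidt residual to the first list. Append to the second list the normalized residual of the coordinate function assigned to $u$. Now $A^Tu=p(z)$ for a known polynomial $p$.
2. By (1), $A^TT_r(u)$ is the value vector of $\kappa_r(\nu)p^{r-1}$. If this vector is outside $\operatorname{span}(p_l(z))$, append its normalized residual to the second list. Append to the first list a uniform unit vector orthogonal to the $v_l$. Now $T_r(u)$ is a known combination of the $v_l$.

In the true experiment, condition on the cumulants, the seed and the relations revealed so far. Then $A$ is a uniform isometry between the orthogonal complements of the two lists. Hence the partner of each new direction is uniform on the unit sphere of the other complement. Both rules reproduce this law; for the first, the assigned coordinate supplies a Gaussian vector independent of the current lists. The simulated $G$ therefore has the correct distribution.

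All Gram–Schmidt coefficients are determined by inner products of value vectors, and these are sums allowed in the game. Each rule can be applied to a whole batch in one round. Thus $L=2t+1$ rounds suffice, and the number of sums is at most

$$(2t+1)\big(RP(t+1)\big)^2\le N^{1-\varepsilon}.$$

Here $R\le1+\log N$ if $t\ge1$, and we may take $R=3$ if $t=0$.

After $i$ iterations the degrees in the list are at most $D_i$, where $D_0=1$ and $D_{i+1}=(R-1)D_i+2$. Hence $D_i\le3(R-1)^i-2$. For round $s$, put $i=\min(t,\lfloor s/2\rfloor)$. Then $\ell_s\le2(t-i)+3$, so the degrees used in that round are at most

$$2D_i\le6(R-1)^t2^{-(t-i)}\le17(R-1)^t2^{-\ell_s/2}.$$

Theorem 2 applies with $c'=c/17$. Each row of $G$ is a unit vector $p(z)$, and a union bound over the rows completes the proof. ∎

The bound is attained by the fixed-point iteration $u\leftarrow T_R(u)/|T_R(u)|$ of [3, 4]. Up to sign and normalization, this is the one-output case of [1, eq. (22)] for the modulus of a single cumulant, with step-size $1/|u\cdot T_R(u)|$. We include the routine estimate needed for the comparison.

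**Proposition 1** *Let $N\ge2$ sources be identically distributed with a nonzero cumulant of order $R$. From a uniform random start, the mean interference after $t$ fixed-point iterations is at most $8(R-1)^{-t}\log N+1/N$.*

*Proof:* Put $n=(R-1)^t$; we may assume $n\ge4\log N$. The coordinates $u\cdot a_j$ are proportional to $g_j^n$, with $g_j$ independent standard Gaussian variables. The interference is at most the sum of $(|g_j|/M)^{2n}$ over the non-maximal coordinates, where $M=\max_j|g_j|$.

Let $\phi$ be the Gaussian density and $V=2\int_M^\infty\phi$. We have $\phi(y)\le\phi(M)(M/y)^{M^2}$ for $0<y<M$, and the Mills ratio bound gives $2\phi(M)\le(M+1)V$. When $M^2\le4\log N$, the conditional mean of the sum given $M$ is therefore at most

$$(N-1)\frac{V}{1-V}\,\frac{M(M+1)}n .$$

Here $M(M+1)\le8\log N$. As $V$ is the minimum of $N$ uniform variables, $\mathbb E[V/(1-V)]=1/(N-1)$. Finally, $\Pr(M^2>4\log N)\le1/N$. ∎

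Among $P\le N^{1/2-\varepsilon}$ independent runs, the dominant sources are distinct with probability at least $1-P^2/N$. For these sources and any fixed target interference in $(0,1)$, the optimal number of iterations is thus $\log_{R-1}\log N+O(1)$ throughout this range of $P$.

## 4. EXACT POLYNOMIAL STATISTICS OF A GAUSSIAN SAMPLE

This section proves Theorem 2. We show that after each round every hidden point is still close to a Gaussian point independent of all the answers.

For $z\in(\mathbb R^k)^N$, put $\|z\|_*=\max_j|z_j|$, and let $E_j:\mathbb R^k\to\mathbb R^{Nk}$ be the inclusion of block $j$. We call $z$ *$(\alpha,\omega)$-fresh given $\mathcal T$* if, on an extension of the probability space, there is a standard Gaussian $z^\circ$ independent of $\mathcal T$ with

$$\Pr(\|z-z^\circ\|_*>\alpha)\le\omega .$$

### 4.1. Parameters

We will choose a small $\theta>0$, a large $b\ge2$, and then $c$, all depending only on $\varepsilon$. For $0\le s\le L+1$, set

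$$K_s=N^{\theta/\ell_s^2},\qquad\omega_s=N^{-b\ell_s}.$$

Since $d_1\ge1$, we have $\ell_s=O(\log\log N)$. Thus $K_s$ exceeds every fixed power of $\log N$, while $\log(1/\omega_s)\le\log^2N$.

When treating round $s$, we abbreviate $K=K_s$, $d=d_s$ and $\omega=\omega_{s-1}$. We write $x\lesssim y$ for $x\le K^Cy$.

A centred Gaussian vector $g$ with $\mathbb E|g|^2\le1$ satisfies

$$\Pr(|g|>1+y)\le e^{-y^2/2}. \tag{3}$$

For $y$ of order $K$, this is smaller than $N^{-C}\omega$ for every fixed $C$.

Gaussian hypercontractivity [14] gives $\|q\|_n\le n^{d/2}\|q\|_2$ for $n\ge2$ and any vector-valued polynomial $q$ of degree at most $d$. Take $n=32b\ell_s^3/\theta$. Because $d_s$ decreases exponentially in $\ell_s$, a single small $c$ ensures $n^d\le K^{1/4}$ in all rounds. Markov's inequality then yields

$$\gamma\big(|q|>K^{1/4}\|q\|_2\big)\le K^{-n/8}\le\omega^2,\qquad\text{and}\qquad 2^d\le K^{1/8}. \tag{4}$$

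### 4.2. Two lemmas on freshness

The first lemma adapts the Ornstein–Uhlenbeck interpolation of [15, 16, 17] to the norm $\|\cdot\|_*$.

**Lemma 1** *Let $z,\sigma$ be integrable random vectors, and let $Q$ be a random symmetric matrix with $\|Q\|\le1$. Suppose that, conditionally on almost every value of $\mathcal T$,*

$$\mathbb E\big[z\cdot\nabla\varphi(z)-\Delta\varphi(z)\big]=\mathbb E\big[\sigma\cdot\nabla\varphi(z)-\langle Q,\nabla^2\varphi(z)\rangle\big] \tag{5}$$

*for all smooth $\varphi$ with bounded derivatives. Let $g$ be an independent standard Gaussian vector, let $\beta>0$, and put*

$$\eta=\mathbb E(\|\sigma\|_*-\beta)_++\mathbb E(\|Qg\|_*-\beta)_+ .$$

*Then $z$ is $(6\beta,2\eta/\beta)$-fresh given $\mathcal T$.*

*Proof:* Work conditionally on $\mathcal T$, and put $z^t=z\cos t+g\sin t$. Integration by parts in $g$, then (5), and then another integration by parts give

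$$\begin{aligned}\frac d{dt}\mathbb E\varphi(z^t)&=-\sin t\;\mathbb E\big[z\cdot\nabla\varphi(z^t)-\cos t\,\Delta\varphi(z^t)\big]\\&=-\sin t\;\mathbb E\big[\sigma\cdot\nabla\varphi(z^t)-\cos t\,\langle Q,\nabla^2\varphi(z^t)\rangle\big]\\&=\mathbb E\big[\nabla\varphi(z^t)\cdot V_t\big],\end{aligned}$$

where $V_t=Qg\cos t-\sigma\sin t$.

Let $\mathcal G$ be a nonempty closed set and $r(y)$ the distance from $y$ to $\mathcal G$ in $\|\cdot\|_*$. Choose a smooth $\psi$ with $0\le\psi'\le1$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[2,\infty)$. Put $\varphi_t=\psi(r/\beta+2t-\pi)$. Mollifying $r$ preserves its Lipschitz constant, and for the mollified function

$$\frac d{dt}\mathbb E\varphi_t(z^t)\ge\mathbb E\big[\psi'\cdot(2-\|V_t\|_*/\beta)\big]\ge-\eta/\beta .$$

Integrating over $[0,\pi/2]$ and removing the mollification, we obtain

$$\Pr(r(z)>6\beta)\le\gamma(\mathcal G^c)+2\eta/\beta .$$

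By Strassen's theorem [18], the validity of this inequality for all closed $\mathcal G$ gives a coupling with $z^\circ\sim\gamma$ and $\Pr(\|z-z^\circ\|_*>6\beta)\le2\eta/\beta$. The admissible couplings form a compact set, so one can be selected measurably in $\mathcal T$. Averaging over $\mathcal T$ finishes the proof. ∎

**Lemma 2** *Let $z$ be $(\alpha,\omega')$-fresh given $\mathcal T$, with $\alpha\le1$. Let $q$ be a polynomial map on $\mathbb R^k$ of degree at most $d$, determined by $\mathcal T$. Outside an event of probability $\omega'+\omega$:*

*(a) $\max_j|q(z_j)|\le K\|q\|_2$.*

*Suppose in addition that $N^{-\varepsilon/2}\le\alpha\le1/K$, and that $q$ takes values in matrices with $m\le N^{1-\varepsilon}$ rows, with $\int qq^Td\gamma\preceq I$. Then, outside the same event:*

*(b) $\sum_jq(z_j)q(z_j)^T\preceq KN\,I$.*

*(c) If $\int qq^Td\gamma=I$, then $\sum_jq(z_j)q(z_j)^T\succeq(N/9)I$.*

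*(d) If $q$ has one column and mean zero, then $|\sum_jq(z_j)|\le K\alpha N$.*

*Proof:* Collect all derivatives of $q$ in $q^\sharp=(\nabla^iq/\sqrt{i!})_{i\ge0}$. If a scalar polynomial $p$ has Hermite components $p_e$, then

$$\|\nabla^ip\|_2^2=i!\sum_e\binom ei\|p_e\|_2^2. \tag{6}$$

Hence $\|p^\sharp\|_2^2\le2^d\|p\|_2^2$. Taylor's formula and Cauchy–Schwarz give

$$|q(y+h)-q(y)|\le2|h|\,|q^\sharp(y)|\qquad(|h|\le1). \tag{7}$$

By (4), $|q^\sharp(z_j^\circ)|\le K^{1/3}\|q\|_2$ for all $j$, except with probability $N\omega^2$. With (7), this proves (a).

For the other parts, regard $q^\sharp$ as a matrix with $m$ rows. Replace by zero each summand for which the preceding bound fails. The summands $q^\sharp q^{\sharp T}(z_j^\circ)$ and $qq^T(z_j^\circ)$ then have norm at most $Km$. The truncation changes the mean of $qq^T$ by at most $\|q\|_4^2\,\omega\le1/2$.

We use the matrix Chernoff inequality [19]. Consider a sum of independent positive semidefinite $m\times m$ matrices of norm at most $a$, and let $\mu>0$. If its mean is $\preceq\mu I$, the sum is $\preceq2\mu I$; if its mean is $\succeq\mu I$, the sum is $\succeq\mu I/2$. Each conclusion fails with probability at most $me^{-\mu/(8a)}$.

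Since $N/(Km)\ge N^{\varepsilon/2}$, these probabilities are negligible here. We obtain

$$\sum_jq^\sharp q^{\sharp T}(z_j^\circ)\preceq\frac{KN}9I,\qquad\text{and in case (c)}\qquad\sum_jqq^T(z_j^\circ)\succeq\frac N4I .$$

Applying (7) to $v^Tq$, for every unit vector $v$, gives

$$\Big(\sum_j\big|v^Tq(z_j)-v^Tq(z_j^\circ)\big|^2\Big)^{1/2}\le\frac23\,\alpha\sqrt{KN}. \tag{8}$$

This proves (b) and (c). In case (d), apply (4) to the polynomial $\sum_jq(z_j^\circ)$, whose $L^2$ norm is at most $\sqrt{Nm}\le\alpha N$. Then use (8) and Cauchy–Schwarz. ∎

### 4.3. Integration by parts given the answers

Let $\mathcal T_s$ consist of the analyst's seed and the answers of the first $s$ rounds. We may assume that round 1 contains a nonconstant polynomial. Choose a basis $f=(f_1,\dots,f_m)$, modulo constants, of the span of the polynomials requested in rounds $1,\dots,s$. Normalize it so that $\int\nabla f\,\nabla f^Td\gamma=I$. This basis is determined by $\mathcal T_{s-1}$, and the new answers are equivalent to the value of

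$$F(z)=N^{-1/2}\sum_jf(z_j).$$

Let $J=DF$ and $\Gamma=JJ^T$. Where $\Gamma$ is invertible, put $M=\Gamma^{-1}$ and $Q=J^TMJ$. Thus $I-Q$ is the orthogonal projection onto $\ker J$.

For a vector field $W$, write $\delta(W)=z\cdot W-\operatorname{div}W$. For a matrix field, apply $\delta$ to each column. We claim that, almost surely, the conditional law $\mu_s$ of $z$ given $\mathcal T_s$ satisfies

$$\int\delta(W)\,d\mu_s=0\quad\text{for all smooth compactly supported }W\text{ with }JW=0. \tag{9}$$

For $\mu_0=\gamma$ this holds with no constraint on $W$. In round $s$, a field with $JW=0$ also satisfies the constraint of round $s-1$. So does $\psi(F)W$ for any smooth $\psi$, and $\delta(\psi(F)W)=\psi(F)\delta(W)$. By induction, $\delta(W)$ has conditional mean zero given $F$ under $\mu_{s-1}$. Using a countable $C^1$-dense family of these fields on each ball proves (9).

To avoid the singular points of $\Gamma$, fix a smooth $\chi_0:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put

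$$\Theta=|z|^2+\sum_j|(\nabla f)^\sharp(z_j)|^2,\qquad\chi=\chi_0(\Theta/N^4)\,\chi_0(\operatorname{tr}M/N),$$

with $\chi=0$ where $\Gamma$ is singular. Then $\chi$ is smooth and compactly supported. Define

$$Q_s=I-\chi(I-Q),\qquad\sigma_s=\delta(Q_s),\qquad\xi=\delta(J^TM)\in\mathbb R^m,$$

and set $Q_0=0$, $\sigma_0=0$.

We have $|\nabla\Theta|\le2|z|+2\sqrt d\,\Theta$. On the support of $\chi$, the quantities $z$, $M$, $\nabla\chi$ and the first three derivatives of $F$ are therefore bounded by $N^C$. Consequently, everywhere,

$$\|Q_s\|\le1,\qquad|\sigma_s|\le|z|+N^C,\qquad|D(\chi\xi)|\le N^C. \tag{10}$$

We will prove by induction that

$$\Pr\Big(\|\sigma_s\|_*\le\alpha_s\ \text{ and }\ \max_j|Q_sE_j|\le\alpha_s\Big)\ge1-\omega_s, \tag{11}$$

where $\alpha_0=N^{-\varepsilon/2}$, $\alpha_s=K_s^{C_0}\alpha_{s-1}$, and $C_0$ is absolute. Since $\prod_sK_s\le N^{2\theta}$, a small $\theta$ ensures $\alpha_s\le N^{-\varepsilon/4}$ for all $s$. The case $s=0$ is trivial.

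In round $s$ we put $\alpha=6K\alpha_{s-1}$, so that $N^{-\varepsilon/2}\le\alpha\le1/K$.

**Lemma 3** *Assume (11) for $s-1$.*

*(a) The sample $z$ is $(\alpha,N^C\omega)$-fresh given $\mathcal T_{s-1}$.*

*(b) Let $h=\chi\xi$ be the function of round $s$, let $g'$ be an independent standard Gaussian vector in $\mathbb R^m$, and let $\tau\ge1/N$. Suppose that*

$$\max_j|Dh\,(I-Q_{s-1})E_j|\le\tau/K$$

*except with probability $\omega'\ge\omega$. Then $z$ is $(1,N^C\omega')$-fresh given $\mathcal T_{s-1}$ and $\zeta=h(z)+\tau g'$.*

*Proof:* For (a), apply (9) in round $s-1$ to $W=(I-Q_{s-1})\nabla\varphi$. This gives (5) with $\sigma_{s-1}$ and $Q_{s-1}$. When $s=1$, use ordinary Gaussian integration by parts.

Take $\beta=K\alpha_{s-1}$ in Lemma 1. On the event in (11), the contribution to $\eta$ is at most $\omega$, by (3). The complementary event contributes at most $N^C\omega$, by (10) and the Gaussian tail of $|z|$. This proves (a).

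For (b), conditioning on $\zeta$ multiplies $\mu_{s-1}$ by a density proportional to

$$\rho(z)=\exp\big(-|\zeta-h(z)|^2/2\tau^2\big).$$

Applying (9) to $\rho W$ gives (5), now with

$$\sigma=\sigma_{s-1}+(I-Q_{s-1})\nabla\log\rho=\sigma_{s-1}+\tau^{-1}(I-Q_{s-1})Dh^Tg'.$$

Under the joint law, $g'$ is independent of $(z,\mathcal T_{s-1})$. Outside the exceptional event, each block of the added term is thus conditionally Gaussian with second moment at most $K^{-2}$. Take $\beta=1/6$ and bound $\eta$ as in (a). ∎

### 4.4. The induction step

Assume (11) for $s-1$. Put $\tilde f(y)=y\cdot\nabla f(y)-\Delta f(y)$ and $B=N^{-1/2}\sum_j\tilde f(z_j)$. Let $J_j,H_j,H_j',B_j'$ be the values at $z_j$ of $\nabla f,\nabla^2f,\nabla^3f,\nabla\tilde f$, divided by $\sqrt N$. We regard each as a matrix with $m$ rows.

*Step 1: a priori bounds.* Passing from $f$ to $\tilde f$ multiplies the Hermite component of degree $e$ by $e$. By (6), each of $\nabla^2f,\nabla^3f,\tilde f,\nabla\tilde f$ satisfies the normalization of Lemma 2 after division by $d\le K$. Lemmas 3(a) and 2 give an event $\Omega$, of probability at least $1-N^C\omega$, on which

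$$\max_j|Z_j|\lesssim\alpha,\qquad\big\|[Z_1\ \cdots\ Z_N]\big\|\lesssim1\qquad(Z=J,H,H',B'), \tag{12}$$

$$\|M\|\le9,\qquad|B|\lesssim\alpha\sqrt N,\qquad\Theta<N^4. \tag{13}$$

We include in $\Omega$ the event (11) for $s-1$. Since $\operatorname{tr}M\le9m<N$, we have $\chi=1$ near every point of $\Omega$.

*Step 2: a formula for $\sigma_s$.* Let $U_a$ be the columns of $J^TM$, and put $w=\sum_a\nabla^2F_aU_a$. We use the product rule $\delta(\varphi W)=\varphi\,\delta(W)-W\cdot\nabla\varphi$. Applied to $Q=\sum_aU_a\nabla F_a^T$ and to $\nabla F_a=\sum_{a'}\Gamma_{aa'}U_{a'}$, it gives

$$\delta(Q)=J^T\xi-w,\qquad\Gamma\xi=B+V,\qquad V=\sum_j\big(J_jw_j+H_j[Q_{jj}]\big). \tag{14}$$

Here $Q_{jj}=J_j^TMJ_j$, and $H_j[\cdot]$ denotes contraction over the two derivative indices. The block $w_j$ is a contraction of $H_j$ with $MJ_j$, so

$$|w_j|+|Q_{jj}|\le(|H_j|+|J_j|)\,|MJ_j|\lesssim\alpha^2 .$$

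The expression $V$ is linear in $M$. If $M$ is replaced by any symmetric matrix $M'$, then (12) gives

$$|V(M')|\lesssim\alpha\Big(\sum_j|M'J_j|^2\Big)^{1/2}=\alpha|M'J|\lesssim\alpha|M'|. \tag{15}$$

In particular $|V|\lesssim\alpha\sqrt m$, and hence $|\xi|\lesssim\alpha\sqrt N$ on $\Omega$.

By (14), it remains to control

$$\Lambda=\max_j\big(|\xi^TJ_j|+|\xi^TH_j|\big).$$

Cauchy–Schwarz gives only $\Lambda\lesssim\alpha^2\sqrt N$, and so $\Lambda\le N$. The next two steps improve this to $\Lambda\lesssim\alpha$.

*Step 3: the sensitivity of $\xi$.* Say that a linear map $\mathcal L:\mathbb R^{Nk}\to\mathbb R^m$ has *size* $\lambda$ if $\|\mathcal L\|\lesssim\lambda$ and $|\mathcal LE_j|\lesssim\alpha\lambda$ for all $j$. By (12), any map

$$v\mapsto\sum_jZ_j\mathcal S_jv_j,\qquad\max_j\|\mathcal S_j\|\lesssim\lambda, \tag{16}$$

has size $\lambda$, where $Z$ is one of $J,H,H',B'$.

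Let $\partial$ be the derivative in direction $v$. By (14),

$$\partial\xi=M\big(\partial B+\partial V-(\partial\Gamma)\xi\big).$$

On $\Omega$, the terms have the following sizes as maps of $v$.

* The term $\partial B=\sum_jB_j'v_j$ has size $1$.
* The term $(\partial\Gamma)\xi=\sum_jH_j[v_j\otimes J_j^T\xi]+\sum_jJ_j(\xi^TH_j)v_j$ has size $\Lambda$. Here $\xi^TH_j$ is read as a $k\times k$ matrix.
* With $M$ held fixed, $\partial V$ equals
$$\sum_j\big(H_j[v_j\otimes w_j]+J_j\partial w_j+H_j'[v_j\otimes Q_{jj}]+H_j[\partial Q_{jj}]\big),$$
where $\partial w_j$ and $\partial Q_{jj}$ are linear in $v_j$ with norm $\lesssim\alpha^2|v_j|$. By (16), this has size $\alpha^2$.
* The remaining part of $\partial V$ is $V(\partial M)$, with $\partial M=-M(\partial\Gamma)M$. By (15), its norm is $\lesssim\alpha|\partial J|$. Now $|\partial J|\lesssim\alpha|v|$, and the sum of $|\partial J|^2$ over an orthonormal basis of block $j$ equals $|H_j|^2$. This part therefore has size $\alpha$.

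Thus $D\xi$ has size $1+\Lambda$. Together with $|Q_{s-1}E_j|\le\alpha$, this yields

$$\max_j|D\xi\,(I-Q_{s-1})E_j|\lesssim\alpha(1+\Lambda)\qquad\text{on }\Omega. \tag{17}$$

*Step 4: a self-improving bound.* Suppose that $\Omega\cap\{\Lambda\le\lambda\}$ has probability at least $1-\omega'$, for a number $\lambda\le N$ and some $\omega'\ge\omega$. By (17), Lemma 3(b) applies with $\tau=K^C\alpha(1+\lambda)$. The sample is therefore still fresh given $\zeta=\chi\xi+\tau g'$. This noisy vector is used only in the proof and is never shown to the analyst.

Apply Lemma 2(a) to the first two derivatives of $\zeta^Tf$, which are determined by $(\mathcal T_{s-1},\zeta)$. Apply also (3) to $g'$, $g'^TJ_j$ and $g'^TH_j$, conditionally on $(z,\mathcal T_{s-1})$. Except with probability $N^C\omega'$, we obtain for all $j$

$$|\zeta^TJ_j|+|\zeta^TH_j|\lesssim\frac{|\zeta|}{\sqrt N}\lesssim\alpha+\tau\alpha,\qquad|g'^TJ_j|+|g'^TH_j|\lesssim\alpha .$$

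On $\Omega$ we have $\xi=\zeta-\tau g'$. Hence, except with probability $N^C\omega'$, the event $\Omega$ holds and

$$\Lambda\le K^C(\alpha+\alpha^2\lambda). \tag{18}$$

For small $\theta$, the coefficient $K^C\alpha^2$ is at most $N^{-\varepsilon/4}$. Start from $\lambda=N$ and apply (18) $\lceil8/\varepsilon\rceil$ times. This gives $\Lambda\le2K^C\alpha+1/N\lesssim\alpha$, except with probability $N^{C/\varepsilon}\omega$. The exponent of $K$ in this bound is absolute. Choosing $b\ge C/\varepsilon$ makes the exceptional probability at most $N^b\omega_{s-1}=\omega_s$.

On the remaining event, (14) gives

$$\|\sigma_s\|_*\le\Lambda+\max_j|w_j|\lesssim\alpha,\qquad|Q_sE_j|=|J^TMJ_j|\lesssim\alpha .$$

This proves (11), with an absolute $C_0$.

*Proof of Theorem 2:* We may assume $\|p\|_2=1$. Apply Lemma 3(a) with $s=L+1$, followed by Lemma 2(a) and (c). Except with probability $N^C\omega_L\le N^{-2}$, we have $\max_jp(z_j)^2\le N^{2\theta}$ and $\sum_jp(z_j)^2\ge N/9$. This gives (2). ∎

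## 5. EXACT EXTRACTION ABOVE THE THRESHOLD

The inner products between $P$ answers supply about $P^2$ polynomial statistics. When $P^2$ exceeds $N$ by a power of $N$, these statistics can be arranged to determine the whole hidden sample.

We use the following case of the identifiability theorem of Chiantini, Ottaviani and Vannieuwenhoven [20, Theorem 1.1], where it is credited to Ballico. Let $e\ge4$, $k\ge7$ and $N<\binom{k+e-1}{e}/k$. For $(y_1,\dots,y_N)$ outside a proper algebraic subset of $(\mathbb C^k)^N$, the tensor $\sum_jy_j^{\otimes e}$ determines its $N$ summands up to order.

**Theorem 3** *Fix $r\ge3$ and $0<\varepsilon\le1/2$. Let $N\ge N_0(r,\varepsilon)$ and $N^{1/2+\varepsilon}\le P\le N$. There is a randomized algorithm of width $P$ and order $r$, running for $O_r(\log(2/\varepsilon))$ iterations, with the following property. For every orthogonal $A$ and all nonzero cumulants $c_{r,1},\dots,c_{r,N}$, it almost surely returns $P$ distinct columns of $A$, up to sign. The vectors submitted at each iteration can be taken orthonormal.*

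*Proof:* We first ignore orthonormality. By polarization, each value of

$$T(y_1,\dots,y_{r-1})=\sum_jc_{r,j}\Big(\prod_ly_l\cdot a_j\Big)a_j$$

is a linear combination of at most $2^{r-1}$ values of $T_r$. Call a group of $2^{r-1}$ iterations a *stage*. One stage provides $P$ values of $T$.

Let $d=(r-1)^s$ be the smallest such power with $d\ge1/\varepsilon$. Let $k$ be the largest integer for which $n=\binom{k+d-1}d\le P$. For large $N$ we have $n\ge P/2$, and $k$ is of order $P^{1/d}$. The number $\binom{k+2d-1}{2d}/k$ is of order $P^{2-1/d}\ge N^{1+\varepsilon}$, so it exceeds $N$.

Draw standard Gaussian vectors $v_1,\dots,v_k\in\mathbb R^N$. The points $z_j=(v_l\cdot a_j)_{l\le k}$ are independent and standard Gaussian. For a form $p$ of degree $(r-1)^i$, define

$$[p]=\sum_jc_{r,j}^{e_i}\,p(z_j)\,a_j,\qquad e_0=0,\quad e_{i+1}=(r-1)e_i+1 .$$

The coordinate forms give the known vectors $v_l$, and

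$$T([p_1],\dots,[p_{r-1}])=[p_1\cdots p_{r-1}].$$

After $s$ stages we therefore know $[m_1],\dots,[m_n]$, where $m_1,\dots,m_n$ are the monomials of degree $d$. By linearity we know $[p]$ for every form of that degree.

The inner products $[m_a]\cdot[m_{a'}]$ give all entries of the tensor

$$\sum_jc_{r,j}^{2e_s}\,z_j^{\otimes2d}.$$

The rescaled points $|c_{r,j}|^{e_s/d}z_j$ have a joint density, so the identifiability theorem applies almost surely. After relabelling the sources, the algorithm knows a nonzero real multiple $\tilde z_j$ of each $z_j$.

Choose a set $\mathcal J$ of $n$ indices. Almost surely, evaluation at the $N$ points maps the forms of degree $2d$ onto $\mathbb R^N$. Hence there is such a form $p$ with $p(\tilde z_j)=1$ for $j\in\mathcal J$ and $p(\tilde z_j)=0$ otherwise. Write $p=\sum_am_ap_a$, with each $p_a$ of degree $d$. One stage computes

$$y=\sum_aT([m_a],[p_a],v_1,\dots,v_1). \tag{19}$$

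The coefficient of $a_j$ in $y$ is nonzero exactly when $j\in\mathcal J$. A further stage computes

$$T(y,[m_a],v_1,\dots,v_1)=\sum_{j\in\mathcal J}m_a(\tilde z_j)\,\beta_ja_j\qquad(a\le n),$$

where the $\beta_j$ are nonzero and do not depend on $a$. The known $n\times n$ matrix $(m_a(\tilde z_j))$ is almost surely invertible. Inverting it and normalizing gives $\pm a_j$ for all $j\in\mathcal J$. Two choices of $\mathcal J$ cover $P$ sources, so $s+4$ stages suffice.

It remains to simulate an arbitrary iteration by iterations with orthonormal vectors. Split the submitted vectors into at most three groups of size at most $N/2$. Let $w_1,\dots,w_h$ be one group, and suppose first that it is linearly independent. Choose vectors $y_i$ in its span such that

$$w_i\cdot y_l=\frac{w_i\cdot w_l}{l-i}\qquad(i\ne l).$$

Add to the $y_i$ vectors from the orthogonal complement of that span, with Gram matrix $\beta I-(y_i\cdot y_l)_{i,l}$ for a large $\beta$. This is possible because $2h\le N$. The displayed equations still hold, and the new $y_i$ are mutually orthogonal.

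For every real $\lambda$, the vectors $u_i(\lambda)=w_i+(\lambda-i)y_i$ are nonzero, and for $i\ne l$

$$u_i(\lambda)\cdot u_l(\lambda)=(w_i\cdot w_l)\Big(1+\frac{\lambda-l}{l-i}-\frac{\lambda-i}{l-i}\Big)=0 .$$

We normalize them, complete them to $P$ orthonormal vectors, and submit them. Since $T_r(u_i(\lambda))$ is a polynomial of degree at most $r-1$ in $\lambda$, doing this for $r$ values of $\lambda$ determines $T_r(u_i(i))=T_r(w_i)$.

If the group is linearly dependent, take any independent family $w_i'$. The family $w_i+\mu w_i'$ is independent for all but finitely many $\mu$, and we interpolate from $r$ such values. In total, at most $3r^2$ iterations replace each original one. ∎

**Example.** For the kurtosis, four values of $T_4$ determine one value of $T$. Take $d=3$ and let $\mathcal J$ be a single index, so that the vector (19) is already an extracting vector. The identifiability condition holds if $k^5>720N$, and the width needed is $4\binom{k+2}3$. Thus, for large $N$ and without the orthonormality requirement, width $35N^{3/5}$ extracts a source exactly in two iterations.

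## 6. JOINT CUMULANTS OF THE OUTPUTS

The criteria of [1] were designed to avoid the joint distribution of the outputs. The same arguments measure what is gained by using more of it. Call an algorithm of order $R$ *augmented* if each iteration also returns all joint cumulants, up to order $R$, of its $P$ outputs.

**Theorem 4** *Fix $R\ge3$ and $0<\varepsilon<1/R$, and let $N\ge N_0(R,\varepsilon)$. Let the sources be identically distributed with a nonzero cumulant of order $R$, and let $A$ be uniform on the orthogonal group.*

*(a) If $P\le N^{1/R-\varepsilon}$ and $(R-1)^t\le c'\log N$, the conclusion of Theorem 1 holds for every augmented algorithm.*

*(b) If $N^{1/R+\varepsilon}\le P\le N$, an augmented algorithm with $O_R(\log(2/\varepsilon))$ iterations returns, with probability at least $1-1/N$, outputs dominated by $P$ distinct sources, each with interference at most $1/N$.*

*Proof:* A joint cumulant of order $r$ equals $\sum_jc_{r,j}\prod_{l\le r}(u_{i_l}\cdot a_j)$. In iteration $i$ of the simulation of Section 3, it is the sum over the sample of a known polynomial of degree at most $RD_{i-1}\le2D_i$. It can therefore be requested in round $2i$. This adds at most $tRP^R=o(N^{1-\varepsilon})$ sums, which proves (a).

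For (b), construct the vectors $[m_a]$ as in Theorem 3, with $r=R$, and submit them. Their joint cumulants of order $R$ give a nonzero multiple of $\sum_jz_j^{\otimes Rd}$. Since $P^{R-1/d}\ge N^{1+\varepsilon}$, the identifiability theorem again provides multiples $\tilde z_j$ of the points $z_j$.

For $i\le P$, start the fixed-point iteration at $u_i=\sum_l\tilde z_{il}v_l$. The coordinates $u_i\cdot a_j$ are proportional to $z_i\cdot z_j$. As $k\ge N^{1/(Rd)}$, Gaussian tail bounds give

$$|z_i\cdot z_j|\le k^{-1/3}|z_i|^2\qquad\text{for all }i\ne j,$$

with probability at least $1-1/N$. After $s'$ further iterations, the interference is at most $Nk^{-2(R-1)^{s'}/3}$. This is at most $1/N$ once $(R-1)^{s'}\ge3Rd$. ∎

## 7. CONCLUSIONS

We have located the number of outputs at which simultaneous extraction with exact cumulants can need substantially fewer iterations than independent one-unit extraction. For random mixtures of identically distributed sources and $P\le N^{1/2-\varepsilon}$, no update rule based on the cross-cumulant matrices of [1] saves more than a constant number of iterations at fixed accuracy. For $P\ge N^{1/2+\varepsilon}$ and nonzero cumulants, the same measurements permit exact extraction in a bounded number of iterations. Access to all joint output cumulants of order $R$ moves the threshold exponent from $1/2$ to $1/R$.

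These results are asymptotic in $N$ and do not cover the entropy or likelihood indices. The constructions above the thresholds require an overcomplete tensor decomposition, for which we claim neither polynomial running time nor numerical stability. Whether an efficient algorithm can achieve the same speed, and what happens for $P=N^{1/2+o(1)}$, remain open.
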